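# The Limits of Posted Pricing with Few Prices for Value Maximizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many distinct posted prices are needed to sell one item to ROI-constrained value maximizers with independent nonnegative values, who arrive in adversarial order. Deng, Mirrokni and Zhang showed that personalized prices extract $1/2$ of the optimal welfare as revenue, and asked for the optimal ratio with one anonymous price. We prove that it is exactly $1/C\approx0.404$, for an explicit constant $C$. We then show that no finite number of deterministic prices recovers $1/2$: with $k$ prices, the optimal ratio is $1/2-\Theta(1/k^2)$. Against the ex-ante relaxation it is $1/2-(\pi^2/8+o(1))/k^2$. Both impossibility results also hold for welfare. Finally, for XOS buyers whose ROI constraints hold for each realized valuation, we raise the welfare guarantee of anonymous item prices from $1/4$ to about $0.3178$. This is optimal among symmetric rules that see only the distributions of the items' contributions to the optimal welfare.

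## 1 Introduction

Much of the bidding in online advertising is delegated to automated agents, which maximize value subject to a return on investment (ROI) constraint [Aggarwal et al., 2019]. When ROI targets are public, a seller can extract the entire optimal welfare from such buyers [Balseiro et al., 2021], but only with payments finely tuned to the prior. Deng et al. [2022] therefore asked what can be done with take-it-or-leave-it prices.

**One price versus many.** With utility maximizers, one price secures half of the optimal welfare [Samuel-Cahn, 1984], and more prices do not improve the worst case. Value maximizers behave differently, because the threshold that a price induces depends on the buyer's distribution. Deng et al. [2022] showed that personalized prices achieve $1/2$, even in revenue, while the ratio for one anonymous price lies between $0.316$ and $0.479$. They left its value as their main open question.

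**Between the two extremes.** A seller who cannot quote a separate price to everyone may still sort the buyers into a few price classes. This suggests a broader question: *how much does anonymity cost, and how many prices does it take to recover the loss?*

### 1.1 Our Results

We first settle the case of one price. Throughout, an upper bound on a ratio is an impossibility result.

**Theorem 1** (Informal Version of Theorem 4). *For one item and independent nonnegative values, the optimal ratio of an anonymous price is $1/C\approx0.404$, for both revenue and welfare.*

Our main result is that no finite price list closes the gap to $1/2$.

**Theorem 2** (Informal Version of Theorems 5 and 6). *In the same setting, with $k$ deterministic prices and adversarial order, the optimal ratio $c_k$ is below $1/2$ for every $k$. As $k\to\infty$,*
$$\frac12-\frac{\pi^2/8+o(1)}{k^2}\;\le\; c_k\;\le\;\frac12-\frac{\pi^2/16-o(1)}{k^2}.$$
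*Against the ex-ante relaxation, the left-hand expression is the optimal ratio.*

Rounding personalized prices to $k$ levels can lose a fraction of order $1/k$ of the affected buyers' contribution, so one might expect a rate of $1/k$. However, forcing the seller to use many prices takes many buyers, and their interactions help the seller. The rate $1/k^2$ balances these two effects.

We also revisit the $1/4$ guarantee of Deng et al. [2022] for combinatorial auctions.

**Theorem 3** (Informal Version of Theorem 7). *For independent XOS buyers with per-realization ROI constraints, anonymous item prices guarantee a $1/\rho\approx0.3178$ fraction of the optimal welfare, where $\rho>1$ solves $\rho-\ln\rho=2$. No symmetric rule based only on the distributions of the items' contributions guarantees more.*

### 1.2 Further Related Work

**Anonymous pricing.** For regular utility maximizers, the revenue gap of anonymous pricing is at most $e$ [Alaei et al., 2019], and its exact value is about $2.62$ [Jin et al., 2019]. In large markets it is about $2.47$ [Jin and Li, 2026a]. Our one-price hard instance adapts the construction with many small buyers from this line of work, and $C$ agrees numerically with the large-market constant. Our guarantee needs no large-market assumption.

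For value maximizers, the best previous guarantee is $1/e$, due to Jiang and Skoulakis [2026]. They also state an upper bound of $1/2.62\approx0.382$ for markets containing only value maximizers, which conflicts with Theorem 4. Their Corollary 5.2 uses the virtual values of a regular distribution as a value maximizer's values. For the triangular distributions in the hard instance, these are negative with positive probability, so the resulting buyers fall outside the model. Their upper bound is unaffected for markets that may contain utility maximizers.

**Few prices.** The closest work is by Jin and Li [2026b], in whose model $k$ prices lose a factor of $1+\Theta(1/k)$ in revenue. Perez-Salazar et al. [2022] and Huang [2026] limit the number of prices in i.i.d. and multi-unit prophet inequalities, without ROI constraints. Our rounding estimates borrow from high-resolution quantization [Bennett, 1948], and the density in our hard instance comes from the extremal function in the inequality of Carlson [1934].

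**Combinatorial auctions.** Kroll and Reiffenhäuser [2026] show that $1/4$ is optimal for value maximizers when each price is a fixed fraction of the item's expected contribution. We use the whole distribution of the contribution, together with the resampling argument of Feldman et al. [2015]. The constant $1/\rho$ also arises in pricing a divisible item for utility maximizers [Caragiannis et al., 2020].

## 2 Preliminaries

**Basic setup.** There is one item and there are $n$ buyers, with independent values $v_i\ge0$ of finite mean. A *$k$-price mechanism* is a deterministic vector $(p_1,\dots,p_n)$ of nonnegative prices with at most $k$ distinct entries. The first buyer to accept her price receives the item.

**ROI-constrained value maximizers.** As in Deng et al. [2022], each buyer maximizes expected value, subject to her expected payment being at most her expected value. Let $W_i(r)$ be the contribution to $\mathbb E[v_i]$ of the top $r$ fraction of her distribution. At price $p$, she accepts on her top quantiles, with probability
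$$r_i(p)=\max\{r\in[0,1]:W_i(r)\ge pr\}.$$
For distributions with atoms, this allows randomization and breaks ties toward acceptance. If $r_i(p)<1$, the ROI constraint is tight. Since values are nonnegative, $W_i$ is nondecreasing, and so
$$W_i(x)\ge px\quad\Longrightarrow\quad r_i(p)\ge\min\{1,W_i(x)/p\}.\tag{1}$$

**Benchmarks.** Let $\mathrm{REV}_k$ be the supremum, over $k$-price mechanisms, of the expected revenue in the worst order. The optimal welfare and its ex-ante relaxation (in dual form) are
$$\mathrm{OPT}=\mathbb E[\max_i v_i]\;\le\;\mathrm{EA}=\inf_{\tau\ge0}\Big(\tau+\sum_i\mathbb E(v_i-\tau)^+\Big).$$
Let $c_k$ and $c_k^{\rm EA}$ be the infima of $\mathrm{REV}_k/\mathrm{OPT}$ and $\mathrm{REV}_k/\mathrm{EA}$ over instances with $\mathrm{OPT}>0$. Clearly $c_k^{\rm EA}\le c_k$.

**Binary buyers.** A buyer of *height* $y$ and *mass* $w\le y$ has value $y$ with probability $w/y$, and value $0$ otherwise. She accepts a price $p\le y$ with probability $\min\{1,w/p\}$, and rejects higher prices. The following lemma removes the atoms from our hard instances and extends their bounds to welfare. Proofs missing from the body are in Appendix A.

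**Lemma 1.** *Fix an order of binary buyers, each of mass at most $\eta$. Suppose every $k$-price mechanism has revenue at most $R$ under all acceptance probabilities $r_i'\le r_i(p_i)$. Add independent uniform noise from $[0,\eta]$ to every value. In the resulting non-atomic instance, neither benchmark is smaller, and every $k$-price mechanism has welfare at most $R+3\eta$ in that order, even if it may skip buyers.*

## 3 Warm-up: The Optimal Ratio with an Anonymous Price

Write $\mathrm{Li}_2(x)=\sum_{j\ge1}x^j/j^2$. For $p>1$, define
$$s(p)=-\ln(1-1/p),\qquad G^*(p)=p\,\mathrm{Li}_2(1/p),\qquad N^*(p)=s(p)-\mathrm{Li}_2(1/p).$$
The power series show that $N^*$ decreases from $\infty$ to $0$, and that
$$G^*(p)=p\int_p^\infty\frac{s(u)}u\,du=1+\int_p^\infty N^*(u)\,du.$$

**Theorem 4.** *We have $c_1=1/C$, where*
$$C=2+\int_1^\infty\big(1-e^{-N^*(p)}\big)\,dp\approx2.476 .$$
*The upper bound also holds for welfare, with non-atomic distributions.*

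*Proof.* **The guarantee.** Scale so that $\mathrm{REV}_1=1$. For $p>1$ we then have $\prod_i(1-r_i(p))\ge1-1/p$, so each $r_i(p)<1$. Let $x_i(p)=\Pr[v_i>p]$. Applying (1) with $x=x_i(p)$ gives
$$r_i(p)\ge x_i(p)+\frac1p\int_p^\infty x_i(u)\,du .$$
The function $h(x)=-\ln(1-x)$ is convex and increasing, and $h(x_i(u))\le h'(x_i(p))\,x_i(u)$ for $u\ge p$. Hence
$$h(r_i(p))\ge h(x_i(p))+\frac1p\int_p^\infty h(x_i(u))\,du.$$

Let $N(p)=\sum_ih(x_i(p))=-\ln\Pr[\max_iv_i\le p]$ and $G(p)=\int_p^\infty N$. Summing over $i$ gives $N+G/p\le s$, that is, $-(G/p)'\le s/p$ almost everywhere. Integrating from $p$ to $\infty$ gives $G\le G^*$.

Now $\omega=e^{-N^*}$ is a distribution function on $(1,\infty)$, so Fubini's theorem gives
$$\int_1^\infty\omega N=\int G\,d\omega\le\int G^*d\omega=1+\int_1^\infty\omega N^* .$$
By concavity, $1-e^{-N}\le1-e^{-N^*}+\omega(N-N^*)$. Therefore $\mathrm{OPT}\le1+\int_1^\infty(1-e^{-N})\le C$.

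**The upper bound.** Let $m(p)=p\,s(p)$, which satisfies $m'=p\,(N^*)'<0$. Fix $1<y_1<\dots<y_J=L$. Put mass $w_j=m(y_j)-m(y_{j+1})$ at height $y_j$ for $j<J$, and mass $w_J=m(L)$ at height $L$. Split each mass equally among $M$ binary buyers.

Prices outside $[1,L]$ earn at most $1$. For $p\in[1,L]$, let $y_j$ be the least height that is at least $p$. As $M\to\infty$, the revenue converges, uniformly in $p$, to
$$p\big(1-e^{-m(y_j)/p}\big)\le y_j\big(1-e^{-m(y_j)/y_j}\big)=1.$$
Smaller acceptance probabilities only lower the revenue, so Lemma 1 bounds the welfare by $1+o(1)$.

Meanwhile, $\mathrm{OPT}$ tends to $\int_0^L\big(1-\exp(-\sum_{y_j>u}w_j/y_j)\big)du$. As the grid is refined, the sum tends to $N^*(\max\{u,y_1\})+\mathrm{Li}_2(1/L)$. Letting $y_1\to1$, the integral becomes
$$1+\int_1^L(1-e^{-N^*})+\big(1-e^{-\mathrm{Li}_2(1/L)}\big)\int_1^Le^{-N^*}.$$
As $L\to\infty$, the last term tends to $1$ and the whole expression tends to $C$. ∎

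## 4 Posted Pricing with $k$ Prices

It is convenient to represent a price $p\ge1$ by $1-1/p\in[0,1)$, the share of the payment that exceeds $1$.

### 4.1 An Upper Bound below $1/2$ for Every $k$

**Theorem 5.** *As $k\to\infty$,*
$$c_k\le\frac12-\frac{\pi^2/16-o(1)}{k^2},\qquad c_k^{\rm EA}\le\frac12-\frac{\pi^2/8-o(1)}{k^2}.$$
*These bounds also hold for welfare, with non-atomic distributions, for a seller who knows the order and may skip buyers. In particular, $c_k<1/2$ for every $k$.*

We start from the classical tight instance, in which a sure value of $1$ is followed by a long shot of mean $1$. Between the two we insert buyers of total mass about $\varepsilon$, with many different heights. Rounding their prices costs the seller order $\varepsilon/k$, while their pairwise interactions return only order $\varepsilon^2$. The next lemma takes $\varepsilon$ of order $1/k$ and computes both terms.

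**Lemma 2.** *Fix a step function $t:[0,1]\to[0,\infty)$. Let $T(z)=\int_z^1t$, and put*
$$A=\int_0^1\sqrt t,\qquad B=\int_0^1T^2-\Big(\int_0^1T\Big)^2.$$
*For large $k$, there are a non-atomic instance and an order in which every $k$-price mechanism, even with skipping, has welfare at most $1+O(k^{-3})$, while*
$$\mathrm{OPT}\ge2+\frac{A^2/2-B}{k^2}-O(k^{-3}),\qquad \mathrm{EA}\ge2+\frac{A^2-B}{2k^2}-O(k^{-3}).$$
*The implied constants depend only on $t$.*

*Proof of Theorem 5.* Let $f_a$ be the probability density proportional to $(1+x^2)^{-2}$ on $[-a,a]$, and let $Q_a$ be its decreasing quantile function. For $\lambda>0$, take $t=-\lambda Q_a'$. This function is continuous, so step functions approximate its values of $A$ and $B$ arbitrarily well. A change of variables gives, as $a\to\infty$,
$$A^2=\lambda\Big(\int\sqrt{f_a}\Big)^2\to2\pi\lambda,\qquad B=\lambda^2\,\mathrm{Var}(f_a)\to\lambda^2.$$
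With $\lambda=\pi/2$ we get $A^2/2-B\to\pi^2/4$. With $\lambda=\pi$ we get $(A^2-B)/2\to\pi^2/2$. Both bounds now follow from Lemma 2 and $1/(2+x)=1/2-x/4+O(x^2)$. The last claim holds because $c_k$ is nondecreasing in $k$. ∎

### 4.2 A Matching Approximation Guarantee

**Theorem 6.** *As $k\to\infty$, $\;c_k\ge c_k^{\rm EA}\ge\frac12-\frac{\pi^2/8+o(1)}{k^2}$.*

The proof has two ingredients. The first eliminates the arrival order: low revenue in any one order forces a second moment to be small.

**Lemma 3.** *Suppose buyer $i$ faces a price $p_i\ge1$ and accepts it with probability $r_i\ge\min\{1,w_i/p_i\}$, for some weight $w_i\ge0$. Let $\zeta_i=1-1/p_i$ and $S(z)=\sum_{i:\zeta_i\ge z}w_i$. If the revenue in some order is less than $1$, then $\int_0^1S^2\le1$.*

With unlimited prices, Lemma 3 and the Cauchy–Schwarz inequality give the ratio $1/2$. The second ingredient is a version of Cauchy–Schwarz that survives rounding. For a finite set $\Lambda$, let $\lfloor y\rfloor_\Lambda$ be the largest element of $\Lambda\cup\{0\}$ that is at most $y$.

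**Lemma 4.** *Let $Y\ge0$ be a random variable with $\mathbb E\lfloor Y\rfloor_\Lambda^2\le1$ for every set $\Lambda$ of at most $k$ positive numbers. Then $\mathbb EY\le1+(\pi^2/2+o(1))/k^2$, uniformly in $Y$.*

The idea is to use levels $1+\sigma\tan\theta$, where $\sigma\approx\pi/k$ and $\theta$ runs over a randomly shifted uniform grid. Near $1$, rounding then lowers $y^2$ by at most $(y-1)^2+\sigma^2$ in expectation, and what remains is linear in $y$.

*Proof of Theorem 6.* Fix $\tau>\mathrm{REV}_k$ and scale so that $\tau=1$. Let $x_i=\Pr[v_i>1]$ and $w_i=W_i(x_i)$. Put $z_i=1-x_i/w_i$, with $z_i=0$ if $x_i=0$. Let $T(z)=\sum_{i:z_i\ge z}w_i$, and let $Y=T(z)$ for $z$ uniform on $[0,1]$. Then
$$\mathrm{EA}\le1+\sum_i\mathbb E(v_i-1)^+=1+\sum_iw_iz_i=1+\mathbb EY.$$

We check the hypothesis of Lemma 4 for a given $\Lambda$. Levels above $T(0)$ are irrelevant, so discard them. If none remain, there is nothing to prove. For each remaining level $\ell$, let $z(\ell)=\max\{z:T(z)\ge\ell\}<1$, and put $1/(1-z(\ell))$ on the price list.

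Offer buyer $i$ the highest listed price that is at most $1/(1-z_i)$. By (1), she meets the condition of Lemma 3 with weight $w_i$. If there is no such price, offer her any listed price and give her weight $0$.

This mechanism earns less than $1$ in some order, so $\int S^2\le1$. By construction, $S(z(\ell))=T(z(\ell))\ge\ell$ for each level. Since $S$ is nonincreasing, $S\ge\lfloor T\rfloor_\Lambda$ everywhere, and thus $\mathbb E\lfloor Y\rfloor_\Lambda^2\le1$.

Undoing the scaling, Lemma 4 gives $\mathrm{EA}\le\tau\big(2+(\pi^2/2+o(1))/k^2\big)$. Now let $\tau\downarrow\mathrm{REV}_k$. ∎

## 5 Combinatorial Auctions with Value Maximizers

**Setup.** We use the model in Section 6 of Deng et al. [2022]. Buyers have independent XOS valuations (maxima of nonnegative additive functions), and the expected optimal welfare is finite. They arrive in an arbitrary fixed order and face anonymous item prices. Each buys an available set $S$ maximizing $v_i(S)$ subject to $v_i(S)\ge\sum_{j\in S}p_j$.

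**Contribution-based rules.** For each valuation profile $v$, fix an optimal allocation. For each buyer $i$, fix an additive function in her XOS representation that attains her value on her bundle. Let $a_{ij}(v)$ be its coefficient on item $j$ if $i$ receives $j$, and $0$ otherwise. The *contribution* of item $j$ is $X_j=\sum_ia_{ij}(v)$, so $\mathrm{OPT}=\sum_j\mathbb EX_j$.

A *symmetric contribution-based rule* maps the list of distributions of the $X_j$ to prices, and gives equal prices to items with equal distributions. The rule $p_j=\frac12\mathbb EX_j$ analyzed by Deng et al. [2022] is an example.

**Theorem 7.** *Let $\rho\approx3.146$ be the solution of $\rho-\ln\rho=2$ with $\rho>1$. Some symmetric contribution-based rule guarantees welfare at least $\mathrm{OPT}/\rho$, and no such rule guarantees a larger fraction. Both statements hold under any tie-breaking by the buyers.*

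The gain comes from crediting a buyer with the full contribution of each item whose contribution covers its price. In the hard instance, buyers get barely more than this credit, and spend nearly all of it on items that later buyers need.

## 6 Conclusion and Future Work

One anonymous price achieves exactly $1/C$, and $k$ prices approach $1/2$ at rate $\Theta(1/k^2)$ without reaching it. Two gaps remain. Against the optimal welfare, our bounds on the coefficient of $1/k^2$ differ by a factor of two. For XOS buyers, we do not know whether item prices outside the class in Theorem 7 can beat $1/\rho$.

## A Omitted Proofs

### Proof of Lemma 1

Both benchmarks are monotone in the values. Noise raises $W_i(r)$ by at most $\eta r$, so buyer $i$ now accepts $p_i$ with probability at most $r_i((p_i-\eta)^+)$. The prices $(p_i-\eta)^+$ form a $k$-price mechanism, and skipping a buyer amounts to acceptance probability $0$. Hence the revenue is at most $R+\eta$.

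A buyer's expected value exceeds her expected payment only if she accepts with probability $1$. Only the first such buyer can be reached, and her mean is at most $2\eta$. ∎

### Proof of Lemma 2

**The instance.** Three groups of binary buyers arrive in the following order.

1. *Floor buyers* have height $1$ and total mass $k$.
2. *Middle buyers* $i=1,\dots,M$, where $M=k^3$, have height $y_i=1/(1-z_i)$ and mass $w_i=\frac1k\int_{z_i}^{z_i+1/M}t$, where $z_i=(i-1)/M$.
3. *Long shots* have height $k^4$ and total mass $w\in(0,1]$, chosen below.

Split the first and last groups into buyers of mass at most $k^{-3}$. The middle buyers have mass $O(k^{-4})$ each and $O(1/k)$ in total. Define
$$\mu=\sum_iw_iz_i,\qquad\Gamma=\sum_{i<j}w_iw_jz_i(1-z_j).$$
Since $B=\iint t(z)t(z')(\min\{z,z'\}-zz')\,dz\,dz'$, we have $\Gamma=B/(2k^2)+O(k^{-3})$.

**The rounding loss.** Fix a list $P$ of at most $k$ prices. Let $Z=\{1-1/p:p\in P,\ p\ge1\}$, $\zeta_i=\lfloor z_i\rfloor_Z$, and $\Delta=\sum_iw_i(z_i-\zeta_i)$. The points of $Z$ and the breakpoints of $t$ cut $[0,1]$ into at most $k+O(1)$ intervals $I$, on each of which $t$ equals a constant $t_I$. By Cauchy–Schwarz,
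$$\int_0^1(z-\lfloor z\rfloor_Z)\,t(z)\,dz\ge\frac12\sum_It_I|I|^2\ge\frac{A^2}{2(k+O(1))}.$$
For $z\in[z_i,z_i+1/M]$ we have $z-\lfloor z\rfloor_Z\le z_i-\zeta_i+1/M$. Hence $\Delta\ge A^2/(2k^2)-O(k^{-3})$.

Let $\Pi_i=\prod_{j\ge i}(1-w_j(1-\zeta_j))$ and $\Phi(P)=\sum_iw_i\zeta_i/\Pi_i$. We have
$$1/\Pi_i=1+\sum_{j>i}w_j(1-\zeta_j)+O(k^{-2}),\qquad \zeta_i(1-\zeta_j)\le z_i(1-z_j)+(z_j-\zeta_j).$$
Therefore $\Phi(P)\le\mu+\Gamma-(1-O(1/k))\Delta+O(k^{-3})$, uniformly in $P$. Choose $w=1-\sup_P\Phi(P)$, which lies in $(0,1]$ for large $k$. Then
$$w+\mu\ge1+\frac{A^2-B}{2k^2}-O(k^{-3}).\tag{2}$$

**The revenue is at most $1$.** Define $U_{M+1}=w$ and
$$U_i=U_{i+1}+w_i\big(1-(1-\zeta_i)U_{i+1}\big).$$
Unrolling the recursion gives
$$\frac{1-U_i}{\Pi_i}=1-w-\sum_{j\ge i}\frac{w_j\zeta_j}{\Pi_j}\in[0,1],$$
so $U_i\in[0,1]$.

Take any prices from $P$ and any acceptance probabilities $r_i'\le r_i(p_i)$. We claim that the expected revenue, conditional on reaching middle buyer $i$, is at most $U_i$. The long shots pay at most $w$ in expectation, which starts a backward induction.

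At buyer $i$, the revenue is at most $U_{i+1}+r_i'(p_i-U_{i+1})$. If the second term is nonpositive, we are done, since $U_i\ge U_{i+1}$. Otherwise $p_i\le y_i$, which implies $1/p_i\ge1-\zeta_i$. Since $r_i'\le w_i/p_i$, the second term is at most $w_i(1-(1-\zeta_i)U_{i+1})$. This proves the claim.

Floor buyers accept only prices at most $1$, so the total revenue is at most $1$. Lemma 1 now gives the welfare bound.

**The benchmarks.** It suffices to bound them before adding noise. For every buyer let $b_i=(v_i-1)^+$, so that $\sum_i\mathbb Eb_i=\mu+w-O(k^{-4})$. The expected number of values at least $1$ is at least $k$, and the expected number above $1$ is $O(1/k)$. So the convex function defining $\mathrm{EA}$ is minimized at $\tau=1$, and (2) gives the bound on $\mathrm{EA}$.

Some floor buyer has value $1$, except with probability at most $e^{-k}$. Also, $\max_ib_i\ge\sum_ib_i-\sum_{i<j}\min\{b_i,b_j\}$. In expectation, pairs of middle buyers contribute $\Gamma$ to the last sum. Pairs containing a long shot $j$ contribute $O(k^{-4})$ in total, because $\mathbb E\min\{b_i,b_j\}\le\mathbb Eb_i\cdot\Pr[b_j>0]$. Thus $\mathrm{OPT}\ge1+\mu+w-\Gamma-O(k^{-3})$, and (2) completes the proof. ∎

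### Proof of Lemma 3

Number the buyers backward from the last arrival, and let $V_i$ be the revenue from the last $i$ buyers alone. Then $V_0=0$ and
$$V_i=p_i-(1-r_i)(p_i-V_{i-1}).$$
All prices are at least $1$, so $V_{i-1}\ge1$ would imply $V_i\ge1$. Hence every $V_i<1$.

Let $M_i=w_1+\dots+w_i$ and $M=M_n$. We may assume $M>0$. Set $\zeta(x)=\zeta_i$ on $(M_{i-1},M_i]$, and let $V$ be the continuous solution of
$$V'=1-(1-\zeta)V,\qquad V(0)=0.$$
Then $V(M_i)=p_i-e^{-w_i/p_i}(p_i-V(M_{i-1}))$. Since $1-r_i\le e^{-w_i/p_i}$, induction gives $V(M_i)\le V_i$. The function $V$ increases on each piece, so $0<V<1$ on $(0,M]$. Also, $V(x)\sim x$ as $x\to0$.

Bounding $\min\{\zeta(x),\zeta(x')\}$ by $\zeta(\max\{x,x'\})$, we get
$$\int_0^1S^2=\sum_{i,j}w_iw_j\min\{\zeta_i,\zeta_j\}\le2\int_0^Mx\,\zeta(x)\,dx.$$
Substituting $\zeta=V'/V-(1/V-1)$ and integrating by parts gives
$$\int_0^Mx\,\zeta(x)\,dx=M\ln V(M)+\int_0^M\Big[\ln\frac1V-x\Big(\frac1V-1\Big)\Big]dx .$$
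The first term is negative. For $u\ge1$, the expression $\ln u-x(u-1)$ is at most $0$ when $x\ge1$. When $x<1$ it is at most $x-1-\ln x$, its value at $u=1/x$. Hence
$$\int_0^1S^2\le2\int_0^1(x-1-\ln x)\,dx=1.\qquad∎$$

### Proof of Lemma 4

Fix $\eta\in(0,1/2)$ and let $L=k^3$. Single levels give $\Pr[Y\ge y]\le1/y^2$, so $\mathbb E(Y-L)^+\le1/L$. We build a random set $\Lambda$ of at most $k$ levels such that
$$\mathbb E_\Lambda\lfloor y\rfloor_\Lambda^2\ge2y-1-\sigma^2\quad\text{for all }y\in[0,L],\tag{3}$$
with $\sigma$ defined below.

**Levels away from $1$.** Iterate $a\mapsto(1+a^2)/2$ from $0$ until it exceeds $1-\eta$, and from $1+\eta$ until it exceeds $L$. The first sequence increases to $1$. In the second, $a-1$ grows by a factor of at least $1+\eta/2$ per step. So there are $O_\eta(\log k)$ terms, and we include all positive ones in $\Lambda$.

Every $y\in[0,L]$ with $|y-1|\ge\eta$ satisfies $a\le y<(1+a^2)/2$ for some term $a$. Then $\lfloor y\rfloor_\Lambda^2\ge a^2\ge2y-1$.

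**Levels near $1$.** There remain $K=k-O_\eta(\log k)$ levels. Put
$$\sigma=\frac{1+\eta}{1-\eta}\tan\frac\pi K.$$
Shift the grid $(\pi/K)\mathbb Z$ uniformly at random. For each grid point $\phi\in(-\pi/2,\pi/2)$, include $1+\sigma\tan\phi$ if it is positive.

Let $y=1+d$ with $|d|<\eta$, and write $d=\sigma\tan\theta$ with $|\theta|<\pi/2$. The grid point just below $\theta$ is $\theta-\alpha$, where $\alpha$ is uniform on $[0,\pi/K)$. Since $|\tan\theta\tan\alpha|\le\eta$, we have $\cos(\theta-\alpha)>0$, so this point lies in $(-\pi/2,\pi/2)$. Therefore
$$y-\lfloor y\rfloor_\Lambda\le\sigma\big(\tan\theta-\tan(\theta-\alpha)\big)=\frac{(\sigma^2+d^2)\tan\alpha}{\sigma(1+\tan\theta\tan\alpha)}\le\frac{\sigma^2+d^2}{1+\eta}\cdot\frac{\tan\alpha}{\tan(\pi/K)}.$$
By convexity of the tangent, the last fraction has mean at most $1/2$. Since $y+\lfloor y\rfloor_\Lambda\le2(1+\eta)$, we get $y^2-\mathbb E_\Lambda\lfloor y\rfloor_\Lambda^2\le\sigma^2+d^2$, which is (3).

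**Conclusion.** Applying (3) to $\min\{Y,L\}$ gives $1\ge2(\mathbb EY-1/L)-1-\sigma^2$, so $\mathbb EY\le1+\sigma^2/2+k^{-3}$. Finally, $k\sigma\to\pi(1+\eta)/(1-\eta)$, and $\eta$ is arbitrary. ∎

### Proof of Theorem 7: the guarantee

Let $T_j(p)=\mathbb E[X_j\mathbf 1\{X_j\ge p\}]$. For $s>0$, define
$$p_j(s)=\max\{p\ge0:T_j(p)\ge sp\},\qquad g_j(s)=s\,p_j(s).$$
The maximum exists because $T_j$ is left-continuous and nonincreasing. Post the prices $p_j=p_j(s)$. Let $\mathcal W$ be the expected welfare, and $q_j$ the probability that item $j$ sells. The ROI constraints give $\mathcal W\ge\sum_jq_jp_j$.

For buyer $i$, draw an independent copy $v'_{-i}$ of the other valuations. Consider the available items $j$ in her optimal bundle under $(v_i,v'_{-i})$ for which $a_{ij}(v_i,v'_{-i})\ge p_j$. Her value for this set is at least the sum of these coefficients. The set is thus feasible, and she obtains at least that sum.

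Item $j$ is available to her with probability at least $1-q_j$, independently of $(v_i,v'_{-i})$. Summing over buyers,
$$\mathcal W\ge\sum_j(1-q_j)T_j(p_j)\ge s\sum_j(1-q_j)p_j.$$
Adding $s$ times the first bound to this one gives $\mathcal W\ge\sum_jg_j(s)/(1+s)$.

It remains to choose $s$. Fix an item with $\mu=\mathbb EX_j>0$, and let $Q$ be the nonincreasing quantile function of $X_j$. Write $y\in(0,\mu)$ as $y=\int_0^uQ$, so that $T_j(Q(u))\ge y$ and $dy=Q(u)\,du$. If $s\ge y/Q(u)$, then $T_j(y/s)\ge y$, and so $g_j(s)\ge y$. As $g_j\le\mu$,
$$\int_0^\infty\ln\frac{\mu}{g_j(s)}\,ds=\int_0^\mu\big|\{s:g_j(s)<y\}\big|\,\frac{dy}y\le\int_0^\mu\frac{dy}{Q(u)}=\Pr[X_j>0]\le1.$$
For $s$ uniform on $(0,\rho-1)$, Jensen's inequality now gives
$$\mathbb E_s\frac{g_j(s)}{1+s}\ge\mu\exp\Big(-\frac{1+(\rho\ln\rho-\rho+1)}{\rho-1}\Big)=\frac\mu\rho .$$
So some $s$ satisfies $\sum_jg_j(s)/(1+s)\ge\mathrm{OPT}/\rho$. Choosing it requires only the distributions of the $X_j$. ∎

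### Proof of Theorem 7: the upper bound

**The contributions.** Fix $L>2$. Let $\xi$ have density $1/(x(x-1)^2)$ on $[p_0,L)$ and an atom of size $1/(L-1)$ at $L$, where $p_0>1$ makes the total probability $1$. Then
$$\mathbb E[\xi\mathbf 1\{\xi\ge p\}]=\frac p{p-1}\quad\text{for }p\in[p_0,L].$$
As $L\to\infty$, the normalization becomes $\mathbb E\xi-1-\ln\mathbb E\xi=1$, so $\mathbb E\xi\to\rho$.

Take $R$ consecutive rounds of $n$ buyers each. Buyer $i$ has her own block $H_i$ of $M>3L$ items. She values each of them additively at $\xi_i$, an independent copy of $\xi$. Every contribution is distributed as $\xi$, so the rule posts a common price $\hat p$. If $\hat p>L$, nothing sells. Otherwise let $p=\max\{\hat p,p_0\}$. We modify the valuations without changing the contributions.

**The modification.** Let $h=\lfloor M(1-1/p)\rfloor+2\le M-2$. Mark $M-h$ items in each block, and let $F_t$ be the set of marked items of round $t$. For a buyer in round $t<R$ with $\xi_i\ge p$, put $d_i=\lfloor\xi_ih/p\rfloor+1$ and
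$$v_i(S)=\max\big\{\xi_i|S\cap H_i|,\ \beta_i\min\{d_i,|S\cap F_{t+1}|\}\big\}.$$
Here $\beta_i=p$ if $t>1$, and $\beta_i=(\xi_iM+\frac1{2n})/d_i$ if $t=1$. These valuations are XOS. Moreover,
$$\xi_ih<pd_i\le\xi_i(h+1)\le\xi_i(M-1),$$
so $\beta_i\ge p$ and $d_i\le D:=LM$.

A buyer after round $1$ loses at least $1$ if she misses any item of her block. The buyers of round $1$ can together gain at most $1/2$, and only by taking such items. So giving each buyer her block remains the unique optimum. The contributions, and hence the price $\hat p$, are unchanged.

**The outcome.** The choice of $h$ gives
$$\mathbb E[d_i\mathbf 1\{\xi_i\ge p\}]\ge h/(p-1)\ge M-h+1.$$
Let $n\to\infty$ with $L,M,R$ fixed. By Hoeffding's inequality, with probability $1-o(1)$ uniformly in $p$, every round $t<R$ has $\sum_id_i\mathbf 1\{\xi_i\ge p\}>|F_{t+1}|+D^2$.

On this event, we show by induction that fewer than $D$ items of $F_{t+1}$ survive round $t$. Suppose at least $D$ survive. Then a buyer of round $t$ with $\xi_i\ge p$ can afford $d_i$ of them. She strictly prefers to buy them if $t=1$ or if her own marked items are gone. By induction, this excludes at most $D$ buyers, whose $d_i$ sum to at most $D^2$. So more than $|F_{t+1}|$ items of $F_{t+1}$ are sold, a contradiction.

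Consequently, in each round after the first, all but $D$ buyers obtain value at most $(h+1)\xi_i\mathbf 1\{\xi_i\ge p\}$. (If $\xi_i<p$, then $\hat p=p$ and the buyer can afford nothing.) This quantity has mean $(h+1)p/(p-1)\le M+3\mathbb E\xi$. The expected welfare is therefore at most
$$n(LM+1)+Rn(M+3\mathbb E\xi)+o(n),$$
while $\mathrm{OPT}=RnM\,\mathbb E\xi$. Letting $n$, then $R$ and $M$, and finally $L$ tend to infinity, this bound on the ratio tends to $1/\rho$. ∎
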